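\documentclass[a4paper,10pt]{article}
\usepackage{latexsym,amsmath,amsfonts,amssymb}

\newcommand{\bbox}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cN}{{\cal N}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\bx}{\Box}
\newcommand{\dia}{\Diamond}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\unt}{\,{\cal U}}
\newcommand{\true}{{\tt true}}
\newcommand{\false}{{\tt false}}
\newcommand{\eps}{\epsilon}
\newcommand{\dn}[1]{\lfloor #1\rfloor}
\newcommand{\up}[1]{\lceil #1\rceil}
\newcommand{\smp}[1]{\langle #1\rangle}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Fact}{Fact}

\title{Digitizability is Decidable for MITL,\\ and Closure under Inverse Digitization for TLTL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real-time property is digitizable, in the sense of Henzinger, Manna and Pnueli, if a behavior satisfies it exactly when all observations of that behavior by digital clocks do. The two implications are called closure under digitization and closure under inverse digitization. We prove that digitizability over infinite, non-zeno timed words is decidable whenever timed B\"uchi automata are given for both the property and its complement. The problem is EXPSPACE-complete for Metric Interval Temporal Logic (MITL) under point-wise semantics, and PSPACE-complete for deterministic timed Muller automata. Yet for both formalisms, closure under inverse digitization alone is $\Pi^1_2$-complete. For the timeout based logic TLTL of Misra and Roy, read over arbitrary timed words, the situation is reversed. Digitizability is $\Pi^1_1$-complete, while closure under inverse digitization is EXPSPACE-complete. Since the latter is the condition a specification needs, the TLTL formulas that are amenable to discrete time verification form a decidable set. We also show that digitizability is decidable for full Metric Temporal Logic over finite words.
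\end{abstract}

{\sf Keywords:} Digitization, Real time logics, Timeout systems, Timed automata, Discrete time verification, Decidability, Analytical hierarchy

\section{Introduction}\label{intro}

Real-time systems run in dense time, but many verification tools work with an integer clock. Digitization~\cite{HMP92} explains when this is sound. A digital clock ticks once per time unit, with an arbitrary offset, and so turns a dense time behavior into an integer one, called a digitization of the behavior. A set of behaviors is \emph{closed under digitization} if it contains all digitizations of its members. It is \emph{closed under inverse digitization} if it contains every behavior all of whose digitizations it contains. It is \emph{digitizable} if both hold. A system with the first property can be checked in integer time against a specification with the second. A digitizable formula can therefore serve both as an assumption and as a requirement.

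These properties are sensitive to small changes in a formula. Consider a node of a startup protocol, where $p$ marks the setting of a timeout and $q$ the sending of a frame. The following requirements are written in the timeout based logic TLTL of Misra and Roy~\cite{MR10}, in which $x$ is the global clock.
\begin{itemize}
\item A frame is sent within two time units:
$$\forall t.\,\bx(p\wedge x=t\Rightarrow\dia(q\wedge x\le t+2)).$$
\item A frame is sent after at least one and at most two time units:
$$\forall t.\,\bx(p\wedge x=t\Rightarrow\dia(q\wedge x\ge t+1\wedge x\le t+2)).$$
\end{itemize}
The first is digitizable~\cite{HMP92}. The second is violated if $p$ holds at time $0$ and $q$ only at times $0.9$ and $2.1$. However, digital clocks report these two times as $(1,3)$, $(1,2)$ or $(0,2)$, so none of them sees the violation.

Misra and Roy left open which fragment of TLTL is digitizable, and thereby amenable to discrete time verification. The same question arises for MITL~\cite{AFH96}, the standard decidable logic of dense time. The known results give sufficient syntactic conditions~\cite{HMP92}. They also show that, for nondeterministic timed automata, closure under digitization is decidable and closure under inverse digitization is not~\cite{OW03}.

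The main result of this work is that digitizability is decidable for every property given by two timed B\"uchi automata, one for the property and one for its complement. We also determine the complexity of all three problems for three formalisms. In Table~\ref{tab}, behaviors are infinite non-zeno timed words, constants are in binary, and each problem is complete for the class shown. TLTL is read over all such words, as explained in Section~\ref{syntax}.

\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
 & closure under & closure under & \\
 & digitization & inverse digitization & digitizability\\ \hline
MITL & EXPSPACE & $\Pi^1_2$ & EXPSPACE\\
det.\ timed Muller automata & PSPACE & $\Pi^1_2$ & PSPACE\\
TLTL & $\Pi^1_1$ & EXPSPACE & $\Pi^1_1$
\end{tabular}
\caption{Summary of Theorems~\ref{mitl}, \ref{tltl}, \ref{undec1} and~\ref{undec2}.}\label{tab}
\end{table}

The first row shows that digitizability cannot be decided by checking its two halves separately. We instead check that a behavior has the property exactly when two coarser behaviors have it, each keeping one part of the clock offsets. For finite words this test is enough. An infinite word, however, can have uncountably many digitizations. We use the two automata to retime any remaining counterexample until the fractional parts of its time stamps accumulate at a single point. All digitizations of such a word can be followed by a fixed number of copies of an automaton.

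Section~\ref{defs} defines the logics and digitization. Section~\ref{embed} embeds timed automata in automata that read fractional parts, and Section~\ref{compare} relates our results to earlier ones. Section~\ref{decide} gives the decision procedure and its complexity. Section~\ref{mc} treats discrete time model checking for TLTL. The undecidability results are in Section~\ref{undecide}, and Section~\ref{discussion} lists some open questions.

\section{The Logics and Digitization}\label{defs}

\subsection{Syntax and Semantics}\label{syntax}

Let $\Sigma$ be the set of valuations of finitely many propositions. A \emph{timed word} is a sequence $\rho=(a_0,\tau_0)(a_1,\tau_1)\ldots$ with $a_i\in\Sigma$ and real time stamps $0=\tau_0\le\tau_1\le\cdots$ tending to infinity. The differences $\tau_{i+1}-\tau_i$ are its \emph{delays}. Finite words are considered only in Section~\ref{finite}.

\begin{itemize}
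\item A TLTL formula has the form $\psi=\forall t_1\ldots t_k.\phi$. Here $\phi$ is an LTL formula over propositions and constraints $x\sim u$, where ${\sim}\in\{<,=,>\}$ and the term $u$ is $t_j+c$ or $c$, with $c\in\N$. At position $i$ the clock $x$ has the value $\tau_i$. The timing variables $t_j$ range over the non negative reals.

In~\cite{MR10} there is also a timeout test $x=y$, which holds in every second state, and time increases strictly between timeouts. Rounding does not preserve strict increase. We therefore admit all timed words and regard the timeout test as a proposition.

\item Metric Temporal Logic (MTL) extends LTL with formulas $\phi\unt_J\phi'$, where $J$ is an interval with end points in $\N\cup\{\infty\}$. Such a formula holds at $i$ if, for some $j>i$ with $\tau_j-\tau_i\in J$, $\phi'$ holds at $j$ and $\phi$ holds strictly between $i$ and $j$. We write $\nxt_J\phi$ for $\false\unt_J\phi$ and $\dia_J\phi$ for $\true\unt_J\phi$. MITL is the fragment without singular intervals.

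\item Timed automata are those of~\cite{AD94}, with integer constants and without silent transitions. Nondeterministic automata have B\"uchi acceptance and deterministic ones have Muller acceptance.
\end{itemize}

We measure automata succinctly. An automaton has \emph{size} $s$ if it has at most $s$ clocks, its letters, locations and constants are strings of at most $s$ bits, and its edges and its initial and accepting locations can be enumerated in space polynomial in $s$.

\begin{Fact}\label{trans}
Every MITL formula can be translated into an equivalent timed B\"uchi automaton of exponential size in this sense.
\end{Fact}
This goes back to~\cite{AFH96}. For the point-wise semantics see~\cite{BGHM17}, and~\cite{HKMMP25}, whose conventions we use. A deterministic timed Muller automaton yields timed B\"uchi automata of polynomial size for its language and for the complement: add a sink, and guess the set of locations visited infinitely often.

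\subsection{Digitization}

For $0\le\eps<1$ and $t\ge0$, let $[t]_\eps=\dn t$ if $t\le\dn t+\eps$, and $[t]_\eps=\up t$ otherwise. Equivalently, $[t]_\eps$ is the number of points of $\eps+\N$ in $[0,t)$. The \emph{digitization} $[\rho]_\eps$ applies this rounding to all time stamps of $\rho$.\footnote{Some papers let $\eps$ range over $(0,1]$ or $[0,1]$. This gives the same set of digitizations for words with finitely many fractional parts. Our statements are for the range $[0,1)$.}

Let $L$ be a set of timed words. We call $\rho$ \emph{digitally correct} if all its digitizations are in $L$. We call it a \emph{counterexample} if it is digitally correct but not in $L$. Thus $L$ is closed under digitization if all its members are digitally correct, and closed under inverse digitization if it has no counterexample. A formula or an automaton has one of these properties if its language has.

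If $S$ is closed under digitization and $L$ under inverse digitization, then $S\subseteq L$ holds as soon as the integer words of $S$ are in $L$~\cite{HMP92}. The condition on $L$ is necessary for this to hold for all such $S$, since $S$ may consist of a counterexample and its digitizations.

\section{An Embedding of Timed Automata in Phase Automata}\label{embed}

\subsection{Phase Words}

A \emph{block} is a finite, possibly empty, sequence of pairs $(a,f)\in\Sigma\times[0,1]$ in which the \emph{phases} $f$ do not decrease. A \emph{phase word} is a sequence $w=b_0\#b_1\#\cdots$ of blocks, infinitely many of them nonempty, that begins with a pair of phase $0$. It denotes the timed word in which a pair $(a,f)$ of $b_n$ has the time $n+f$. We write $w\in L$ if this timed word is in $L$. A \emph{cut} is a position just after a $\#$, and words are factored only at cuts.

A non decreasing map $g:[0,1]\to[0,1]$ that fixes $0$ and $1$ acts on phase words, and on their factors, by replacing each phase $f$ with $g(f)$. We use the following instances.
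\begin{itemize}
\item \emph{Rounding.} The digitization $[w]_\eps$ sends phases $f\le\eps$ to $0$ and the others to $1$. The word $\dn w$ sends all phases below $1$ to $0$, and $\up w=[w]_0$.
\item \emph{Restriction.} For $I=[\alpha,\beta)\subseteq[0,1)$, the word $w|I$ sends $[0,\alpha]$ to $0$ and $[\beta,1]$ to $1$, and is affine in between. Hence
\begin{equation}\label{restr}
[\,w|I\,]_\delta=[w]_{\alpha+\delta(\beta-\alpha)}\qquad(0\le\delta<1).
\end{equation}
\item \emph{Sampling.} For $E=\{e_0<\cdots<e_{m-1}\}\subseteq[0,1)$, the word $w\smp E$ sends $f$ to $|\{e\in E: e<f\}|/m$. Hence
\begin{equation}\label{sample}
[\,w\smp E\,]_\delta=[w]_{e_i}\qquad(i/m\le\delta<(i+1)/m).
\end{equation}
\item \emph{Retiming.} A retiming is an increasing bijection $\pi$ of $[0,1]$. It satisfies
\begin{equation}\label{retime}
[\pi(w)]_{\pi(\eps)}=[w]_\eps .
\end{equation}
\end{itemize}
These equations hold factor by factor. In particular, restriction and sampling preserve digital correctness.

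\subsection{Phase Automata}

A \emph{phase automaton} has finitely many states, a B\"uchi condition, and finitely many registers with values in $[0,1]$. A configuration is a pair $(q,\bar v)$ of a state and register values. Its \emph{type} consists of $q$ and the order type of $(0,1,\bar v)$. The initial configurations are given by a set of types. Whether $(q,\bar v)$ may move to $(q',\bar v')$ on $(a,f)$ depends only on $q$, $a$, $q'$ and the order type of $(0,1,f,\bar v,\bar v')$. Moves on $\#$ are defined likewise, without $f$. In particular, register values can be guessed. Size is defined as before, with registers in place of clocks.

\begin{Lemma}\label{emb}
For every timed B\"uchi automaton there is a phase automaton of polynomial size that accepts exactly the phase words denoting accepted timed words. Its registers start at $0$ and change only by receiving the phase being read.
\end{Lemma}
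{\bf Proof.} Let $C$ be the largest constant. For each clock, a register holds the phase $v$ of its last reset. The state holds the number $d$ of symbols $\#$ read since then, counted up to $C+2$. At phase $f$ the clock has the value $d+f-v$, or exceeds $C$ if the count has reached $C+2$. Its comparison with an integer up to $C$ is determined by $d$ and the order type of $(0,1,f,v)$. \bbox

The next fact is immediate from the definitions.

\begin{Fact}\label{inv}
\begin{enumerate}
\item[(a)] A retiming, applied to phases and register values, maps runs to runs. Two configurations of the same type are related by a retiming.
\item[(b)] Consider an accepting run on $u_0u_1\cdots$. If each retiming $\pi_m$ fixes the register values at the ends of the factor $u_m$, then $\pi_0(u_0)\pi_1(u_1)\cdots$ is accepted.
\item[(c)] For the automata of Lemma~\ref{emb}, acceptance of $w$ is unchanged by any map that fixes $0$ and $1$ and is strictly increasing on the set consisting of $0$, $1$ and the phases of $w$.
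\end{enumerate}
\end{Fact}

\begin{Lemma}\label{empty}
Whether a phase automaton accepts some phase word is decidable in space polynomial in its size.
\end{Lemma}
{\bf Proof.} With one more register and finitely many more bits, the automaton can check that its input is a phase word. Join two types by an edge if some move connects configurations of these types. By Fact~\ref{inv}(a), every configuration of the first type then has such a move. So every infinite path is realized by a run. Types have polynomial length, and a reachable cycle through an accepting type can be guessed on the fly. Savitch's theorem completes the proof. \bbox

A phase automaton that holds $\alpha$ and $\beta$ in registers can simulate another one on $w|[\alpha,\beta)$ while reading $w$. It lets $\alpha$ and $\beta$ play the roles of $0$ and $1$, and reads each phase as the nearest point of $[\alpha,\beta]$. It can likewise simulate an automaton on $[w]_\eps$ or on $\dn w$.

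\section{A Comparison with Earlier Work}\label{compare}

\subsection{Results on Digitization}

Henzinger, Manna and Pnueli~\cite{HMP92} showed that qualitative, bounded invariance and bounded response properties are digitizable, and that the weakly constrained MTL formulas are closed under inverse digitization. Related sufficient conditions are known for circuits and timed automata~\cite{AMP98}, for duration logic~\cite{CP03}, and for the different notion of sampling invariance~\cite{FR10}. Misra~\cite{Mis18} surveys this work.

The closest results are those of Ouaknine and Worrell~\cite{OW03} quoted in the introduction. Their positive result already gives decidability of closure under digitization in the first two rows of Table~\ref{tab}. Their negative result concerns nondeterministic automata, where universality is the obstacle: an automaton that accepts all integer words is closed under inverse digitization, and digitizable, exactly when it is universal. So the automaton for the complement cannot be dropped from our main theorem. Universality is decidable for MITL and for deterministic automata, and we know of no earlier answer for them in the last two columns.

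\subsection{Techniques}

The passage from clocks to registers in Section~\ref{embed} follows Figueira, Hofman and Lasota~\cite{FHL16}. Retimings are the time automorphisms used by Boja\'nczyk and Lasota~\cite{BL12}. Lemma~\ref{empty} is a form of the region construction~\cite{AD94}. The grid in Section~\ref{mc} is in the spirit of the discretization in~\cite{GPV94}. Our lower bounds use the usual encodings of machines by timed words~\cite{AH93,AD94}. Problems about other simple automata on infinite words were shown $\Pi^1_2$-complete by Finkel~\cite{Fin09}.

\section{Decision Procedure for Digitizability}\label{decide}

Let $L$ and its complement be accepted by timed B\"uchi automata. Let $\cA$ and $\cB$, respectively, be the phase automata given by Lemma~\ref{emb}, and let $r\ge1$ bound the number of registers of $\cA$.

\subsection{Splitting a Word}

We start from two conditions, required for all phase words $w$.
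\begin{description}
\item[(D)] If $w\in L$, then $[w]_\eps\in L$ for all $\eps\in[0,1)$.
\item[(S)] For all $\theta\in(0,1)$: $w\in L$ if and only if both $w|[0,\theta)\in L$ and $w|[\theta,1)\in L$.
\end{description}
A digitizable language satisfies (D) by definition. It satisfies (S) because, by (\ref{restr}), the digitizations of $w$ are those of the two restrictions taken together.

\begin{Lemma}\label{split}
Assume (S). For every partition of $[0,1)$ into finitely many intervals $I=[\alpha,\beta)$, we have $w\in L$ if and only if all the words $w|I$ are in $L$. If $w$ has finitely many distinct phases, then $w\in L$ if and only if $w$ is digitally correct.
\end{Lemma}
{\bf Proof.} A restriction of $w|I$ is the restriction of $w$ to the corresponding subinterval of $I$. So the first claim follows by induction. For the second, partition $[0,1)$ at the phases of $w$. For each part $I$ we have $w|I=[w]_\eps$ for all $\eps\in I$. \bbox

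Conditions (D) and (S) are not sufficient. The MITL formula
$$\dia\bx(p\Rightarrow\neg\nxt_{(0,\infty)}\true)$$
satisfies both, since rounding preserves zero delays, and a delay is zero exactly when it is zero in both restrictions. Now take the word that has, for each $n\in\N$, a state with $p$ at time $n+1-2^{-n}$ and a state without $p$ at time $n+1-2^{-n-1}$. It violates the formula. But each digitization separates only one of these pairs, so the word is a counterexample.

\subsection{Safe Intervals}

Fix a factorization $w=w_1w_2w_3$, with $w_3$ infinite. A closed interval $J\subseteq[0,1)$ is \emph{safe} for it if
$$[w_1]_{\eps_1}[w_2]_{\eps_2}[w_3]_{\eps_3}\in L\qquad\mbox{for all }\eps_1,\eps_2,\eps_3\in J.$$
Within a safe interval, the offset of the digital clock may thus be changed at both cuts. The next lemma does not assume that $\cA$ accepts $w$.

\begin{Lemma}\label{safe}
Assume (D) and (S), and let $w=w_1w_2w_3$ be digitally correct. There are $2r$ points of $[0,1]$ such that every closed interval $J\subseteq[0,1)$ avoiding them is safe.
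\end{Lemma}
{\bf Proof.} We first show that there are no $2r+1$ pairwise disjoint unsafe intervals. Suppose there are. In each of them choose three offsets that witness its unsafety, and let $E=\{e_0<\cdots<e_{m-1}\}$ be the set of all these offsets.

The word $w\smp E=w_1'w_2'w_3'$ is digitally correct and has finitely many distinct phases. By Lemma~\ref{split}, $\cA$ has an accepting run on it. At the two cuts this run holds at most $2r$ register values.

The witnesses from one unsafe interval are consecutive elements $e_i,\ldots,e_j$ of $E$. Associate with them the open interval $O=(i/m,(j+1)/m)$. These $2r+1$ open intervals are disjoint, so one of them, say $O$, contains none of the register values. Let $\eps_1,\eps_2,\eps_3$ be its witnesses. By (\ref{sample}) there are $\delta_1,\delta_2,\delta_3\in O$ with $[w_l']_{\delta_l}=[w_l]_{\eps_l}$ for $l=1,2,3$.

Fix $\delta\in O$, and take retimings $\pi_l$ that are the identity outside $O$ and satisfy $\pi_l(\delta_l)=\delta$. By Fact~\ref{inv}(b), the word $\pi_1(w_1')\pi_2(w_2')\pi_3(w_3')$ is in $L$. By (\ref{retime}), its digitization at $\delta$ is $[w_1]_{\eps_1}[w_2]_{\eps_2}[w_3]_{\eps_3}$. This word is in $L$ by (D), contrary to the choice of the witnesses.

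It follows that any finite family of unsafe intervals is met by $2r$ points. Indeed, take the least right end point, discard the intervals containing it, and repeat. The intervals that supply the points are pairwise disjoint. Finally, the tuples in $[0,1]^{2r}$ that meet a given closed interval form a closed set. By compactness, one tuple meets all unsafe intervals. \bbox

\subsection{Rising and Falling Counterexamples}

A phase word is \emph{rising} if, for each $\theta<1$, only finitely many positions have a phase in $(0,\theta]$. It is \emph{falling} if, for each $\theta>0$, only finitely many positions have a phase in $[\theta,1)$. The phases $0$ and $1$ may occur infinitely often in either case.

\begin{Lemma}\label{conc}
Assume (D) and (S). If there is a counterexample, then there is a rising or a falling one.
\end{Lemma}
{\bf Proof.} Let $w$ be a counterexample, and fix an accepting run of $\cB$ on it.

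\medskip\noindent{\sf Step 1: Choosing cuts.} Two cuts $i<j$ factor $w$ into three parts. Let the tuple $P(i,j)$ list the $2r$ points of Lemma~\ref{safe} for this factorization, followed by the register values of $\cB$ at $i$ and at $j$. Color each triple $i<j<l$ by the set of coordinates in which $P(i,j)\le P(j,l)$. Ramsey's theorem gives cuts $c_1<c_2<\cdots$ such that every coordinate of $P_m=P(c_m,c_{m+1})$ is monotone in $m$, and hence convergent.

Let $Z$ be the finite set consisting of these limits, $0$ and $1$. Write $w=u_0u_1u_2\cdots$, where $u_0$ ends at $c_1$ and $u_m$ lies between $c_m$ and $c_{m+1}$.

\medskip\noindent{\sf Step 2: Retiming.} A \emph{gap} is an open interval $(z,z')$ between consecutive points of $Z$. In each gap choose a point $\mu$ that is not a phase of $w$ and occurs in no $P_m$.

Every compact subinterval of the gap meets only finitely many of the $P_m$. So the component of $\mu$ in $(z,z')\setminus\bigcup_{l\ge m}P_l$ is an open interval, and these components increase to $(z,z')$. Contract the $m$-th component towards $\mu$ by the factor $1-2^{-m}$, and let $J_m$ be the closure of the result. Then $J_m$ avoids $P_m$, it lies in the interior of $J_{m+1}$, and $\bigcup_{m\ge1}J_m=(z,z')$.

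Let $\pi_0$ and $\pi_1$ be the identity. For $m\ge2$, define a retiming $\pi_m$ gap by gap. It is the identity outside $J_m$, and it maps onto $J_{m-1}$ a small closed interval around $\mu$ that contains no phase of the finite word $u_m$. Put
$$w'=\pi_0(u_0)\pi_1(u_1)\pi_2(u_2)\cdots.$$
Since $\pi_m$ fixes the points of $P_m$, Fact~\ref{inv}(b) shows that $\cB$ accepts $w'$. Thus $w'\notin L$.

\medskip\noindent{\sf Step 3: The word $w'$ is digitally correct.} If $\eps\in Z$, then all $\pi_m$ fix $\eps$, and $[w']_\eps=[w]_\eps\in L$. Otherwise $\eps$ lies in a gap. Let $m\ge1$ be least with $\eps\in J_m$.
\begin{itemize}
\item For $l<m$, the map $\pi_l$ fixes $\eps$.
\item The point $\eps'=\pi_m^{-1}(\eps)$ lies in $J_m$.
\item For $l>m$ we have $\eps\in J_{l-1}$. So $\pi_l^{-1}(\eps)$ and $\mu$ lie in an interval free of phases of $u_l$.
\end{itemize}
By (\ref{retime}),
$$[w']_\eps=[u_0\cdots u_{m-1}]_\eps\;[u_m]_{\eps'}\;[u_{m+1}u_{m+2}\cdots]_\mu .$$
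All three offsets lie in $J_m$, which is safe for the cuts $c_m,c_{m+1}$. Hence $[w']_\eps\in L$.

\medskip\noindent{\sf Step 4: Restricting.} For $m\ge2$, the factor $\pi_m(u_m)$ has no phase in $J_{m-1}$. So only finitely many positions of $w'$ have their phase in a given compact subinterval of a gap. Therefore each $w'|[\mu,z')$ is rising and each $w'|[z,\mu)$ is falling. All these words are digitally correct, and by Lemma~\ref{split} one of them is not in $L$. \bbox

\subsection{Certificates}

We now divide the offsets of a rising word into infinitely many intervals. The restriction to one interval first agrees with $\dn w$, and later agrees with $\up w$. We arrange that all these restrictions share one run of $\cA$ in the early part and one run in the late part.

A \emph{rising certificate} for $w$ consists of cuts $d_1<d_2<\cdots$, numbers $0<\theta_1<\theta_2<\cdots<1$, and types $p,q$ of $\cA$ that satisfy the conditions below. Here $d_0$ is the start of $w$, $\theta_{-1}=\theta_0=0$, and $I_n=[\theta_n,\theta_{n+1})$.
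\begin{description}
\item[$(c_1)$] For $n\ge0$, every phase other than $0$ and $1$ between $d_n$ and $d_{n+1}$ lies in the closed interval with end points $\theta_{n-1}$ and $\theta_{n+1}$.
\item[$(c_2)$] $\cA$ has a run on $\dn w$, from an initial configuration, with type $p$ at every $d_n$, $n\ge1$. This run need not be accepting.
\item[$(c_3)$] $\cA$ has a run on the part of $\up w$ after $d_3$ that satisfies the B\"uchi condition and has type $q$ at every $d_n$, $n\ge3$.
\item[$(c_4)$] For $n\ge2$, $\cA$ has a run from type $p$ to type $q$ on the part of $w|I_n$ between $d_{n-1}$ and $d_{n+2}$.
\item[$(c_5)$] $w|[0,\theta_2)\in L$.
\end{description}
A \emph{falling certificate} has $1>\theta_1>\theta_2>\cdots>0$, $\theta_{-1}=\theta_0=1$, and $I_n=[\theta_{n+1},\theta_n)$. The words $\dn w$ and $\up w$ are exchanged in $(c_2)$ and $(c_3)$. Condition $(c_5)$ becomes: $w|[\theta_2,1)\in L$ and $\up w\in L$.

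\begin{Lemma}\label{complete}
Assume (S). Every digitally correct word that is rising or falling has a certificate.
\end{Lemma}
{\bf Proof.} Let $w$ be rising. Choose, alternately, cuts $c_1<c_2<\cdots$ and numbers $0<\eta_1<\eta_2<\cdots<1$ such that no phase in $(\eta_n,1)$ occurs before $c_n$, and no phase in $(0,\eta_n]$ occurs after $c_{n+1}$.

For $i<j$, the word $w|[\eta_i,\eta_j)$ is digitally correct and has finitely many distinct phases. By Lemma~\ref{split}, $\cA$ has an accepting run $R_{i,j}$ on it. This run reads $\dn w$ before $c_i$ and $\up w$ after $c_{j+1}$.

Color each quadruple $l<i<j<m$ by the types of $R_{i,j}$ at $c_l$ and at $c_m$. By Ramsey's theorem there are indices $h_0<h_1<\cdots$ all of whose quadruples have the same color $(p,q)$. For $n\ge1$ put $d_n=c_{h_n}$, $\theta_n=\eta_{h_n}$ and $R_n=R_{h_n,h_{n+1}}$.

Condition $(c_1)$ follows from the choice of the $c_n$ and $\eta_n$. The run $R_1$ gives $(c_3)$, and $R_n$ gives $(c_4)$. Condition $(c_5)$ follows from Lemma~\ref{split}. For $(c_2)$, the run $R_2$ leads from an initial configuration to type $p$ at $d_1$, and $R_{n+2}$ leads from type $p$ at $d_n$ to type $p$ at $d_{n+1}$. All these pieces read $\dn w$, which every retiming fixes. By Fact~\ref{inv}(a) they can be joined into one run.

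For a falling word, choose decreasing $\eta_n$ such that no phase in $(0,\eta_n)$ occurs before $c_n$, and no phase in $[\eta_n,1)$ occurs after $c_{n+1}$. The same argument applies to the words $w|[\eta_j,\eta_i)$. The extra requirement holds because $\up w=[w]_0$. \bbox

\begin{Lemma}\label{sound}
If $L$ is digitizable, then every word with a certificate is in $L$.
\end{Lemma}
{\bf Proof.} Consider a rising certificate for $w$, and let $n\ge2$. By $(c_1)$, the word $w|I_n$ agrees with $\dn w$ before $d_{n-1}$ and with $\up w$ after $d_{n+2}$. Retime the runs of $(c_2)$ and $(c_3)$ so that they match the ends of the run of $(c_4)$. This does not change their input, and we obtain $w|I_n\in L$. Together with $(c_5)$, (D) and (\ref{restr}), this gives $[w]_\eps\in L$ for all $\eps<\theta$, where $\theta=\sup_n\theta_n$.

By $(c_1)$, every phase of $w$ other than $1$ is less than $\theta$. Let $w^*$ be obtained by dividing these phases by $\theta$. Then $[w^*]_\eps=[w]_{\eps\theta}\in L$ for all $\eps\in[0,1)$. Since $L$ is digitizable, $w^*\in L$. By Fact~\ref{inv}(c), $w\in L$.

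For a falling certificate, let $\theta=\inf_n\theta_n$. In the same way $[w]_\eps\in L$ for all $\eps>\theta$. Every nonzero phase $f$ exceeds $\theta$, and we form $w^*$ by replacing it with $(f-\theta)/(1-\theta)$. Then $[w^*]_\eps=[w]_{\theta+\eps(1-\theta)}\in L$ for $\eps>0$, and $[w^*]_0=\up w\in L$. Again $w^*\in L$, and so $w\in L$. \bbox

\subsection{Digitizability Checking}

Our third condition is the following.
\begin{description}
\item[(C)] Every phase word with a rising or a falling certificate is in $L$.
\end{description}

\begin{Theorem}\label{char}
Let $L$ and its complement be accepted by timed B\"uchi automata. Then $L$ is digitizable if and only if (D), (S) and (C) hold.
\end{Theorem}
{\bf Proof.} We have seen that (D) and (S) are necessary, and (C) is necessary by Lemma~\ref{sound}. Conversely, assume all three. If there were a counterexample, then Lemmas~\ref{conc} and~\ref{complete} would give one with a certificate, contradicting (C). \bbox

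\subsection{Complexity Analysis}\label{complexity}

\begin{Theorem}\label{main}
Given timed B\"uchi automata for a language $L$ and for its complement, digitizability of $L$ is decidable in space polynomial in their sizes. So is closure under digitization.
\end{Theorem}
{\bf Proof.} For each of the three conditions we build a phase automaton of polynomial size that accepts the words violating it. Lemma~\ref{empty} and Theorem~\ref{char} then apply.

For (D), guess $\eps$, run $\cA$ on $w$, and run $\cB$ on $[w]_\eps$.

For (S), guess $\theta$. Either run $\cA$ on $w$ and $\cB$ on one of the two restrictions, or run $\cB$ on $w$ and $\cA$ on both restrictions.

For (C), run $\cB$ on $w$ and guess a certificate. The direction and the types $p,q$ are kept in the state. The cuts and the numbers $\theta_n$ are guessed while the word is read. Between $d_n$ and $d_{n+1}$, condition $(c_4)$ concerns only $I_{n-1}$, $I_n$ and $I_{n+1}$. So it needs three copies of $\cA$ and registers for $\theta_{n-1},\ldots,\theta_{n+2}$. These registers also suffice for $(c_1)$. Conditions $(c_2)$, $(c_3)$ and $(c_5)$ need at most four further copies and a register for $\theta_2$. The B\"uchi conditions are combined in the usual way. \bbox

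For the lower bounds we use a standard encoding, as in~\cite{AH93}.

\begin{Lemma}\label{hard}
Fix a deterministic Turing machine working in exponential space. From an input one can compute in polynomial time a formula $\chi$, of MITL or of TLTL as desired, that is satisfiable if and only if the input is accepted. In every model of $\chi$ all delays after the first are $1$, and changing the first delay gives another model.
\end{Lemma}
{\bf Proof.} From position $1$ on, the word lists the configurations, each of exponential length $N$ including a separator. The last configuration is repeated forever. Unit delays are enforced by
$$\nxt\bx(\nxt_{[0,1]}\true\wedge\nxt_{[1,\infty)}\true)\quad\mbox{or by}\quad\forall t.\nxt\bx(x=t\Rightarrow\nxt(x=t+1)).$$
Distances between these positions are then distances in time. The position $N$ steps ahead is addressed by $\dia_{[N,N+1)}$, or by $x=t+N$. The formula says that the first configuration is the initial one, that any three consecutive letters determine the letter $N$ steps after the middle one, and that an accepting state occurs. \bbox

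\begin{Theorem}\label{mitl}
Digitizability and closure under digitization are EXPSPACE-complete for MITL, and PSPACE-complete for deterministic timed Muller automata.
\end{Theorem}
{\bf Proof.} The upper bounds follow from Theorem~\ref{main} and the translations in Section~\ref{syntax}, with Fact~\ref{trans} applied to the formula and to its negation.

A language all of whose words satisfy $0<\tau_1<1$ is digitizable if it is empty. Otherwise it is not closed under digitization. For MITL, apply this to $\chi\wedge\nxt_{(0,1)}\true$. For automata, start from the PSPACE-hard reachability problem~\cite{AD94}. Give every edge its own letter, and turn the target into an accepting sink. Then prefix two steps, the second of which occurs at a time in $(0,1)$ and resets all clocks. \bbox

\subsection{MTL over Finite Words}\label{finite}

A finite word has finitely many phases. So the proof of Lemma~\ref{split} shows that any set of finite timed words is digitizable exactly when it satisfies (S). This allows us to treat singular intervals as well.

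\begin{Theorem}
Digitizability of MTL formulas over finite timed words is decidable.
\end{Theorem}
{\bf Proof.} We reduce the failure of (S) to satisfiability of MTL over finite words, which is decidable~\cite{OW07}.

Given a word and $\theta\in(0,1)$, insert markers of two kinds at the times in $\N$ and in $\theta+\N$, up to some time after the last letter. Each marker follows the letters that have its time stamp. Label each letter with its \emph{class}, which is the one among $\{0\}$, $(0,\theta)$, $\{\theta\}$, $(\theta,1)$ that contains the fractional part of its time.

The annotated words, for all $\theta$, are definable in MTL. The word starts with a letter and ends with a marker. The markers alternate, and the first two occur at time $0$ and at a time in $(0,1)$. Successive markers of one kind are one unit apart, and a delay that follows a marker is positive. The class of a letter is determined by the kind of the next marker and by whether that marker is at distance $0$.

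Let $I$ be $[0,\theta)$, $[\theta,1)$ or $[0,1)$, and let $G$ be the map on time stamps induced by restriction to $I$. By induction on $\phi$ we construct a formula $\phi^I$ that holds at a letter of the annotated word exactly when $\phi$ holds at that letter in the restriction. The only nontrivial case is $\unt_J$, at a letter $i$ with a witness $j$. We distinguish cases by the class of $i$.
\begin{itemize}
\item Suppose the fractional part of $\tau_i$ is interior to $I$. Then $G(\tau_j)-G(\tau_i)$ and $\tau_j-\tau_i$ compare in the same way with every integer. We keep $J$ and skip the markers.
\item Otherwise $G(\tau_i)$ is an integer. Whether $G(\tau_j)-G(\tau_i)\in J$ depends only on the classes of $i$ and $j$ and on the number of markers between them, counted up to a bound given by $J$. This is expressed by finitely many nested untimed until operators.
\end{itemize}
Now (S) fails exactly when some annotated word violates $\phi^{[0,1)}\Leftrightarrow(\phi^{[0,\theta)}\wedge\phi^{[\theta,1)})$. \bbox

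\section{Discrete Time Model Checking for TLTL}\label{mc}

A violation of a TLTL formula compares the clock with only finitely many values. We show that it survives sampling at a bounded number of offsets. Throughout this section, $\psi=\forall t_1\ldots t_k.\phi$ and $m=2k+2$.

\subsection{Violations on a Grid}

\begin{Lemma}\label{grid}
If $\rho$ violates $\psi$, there is a set $E\subseteq[0,1)$ of $m$ offsets such that $\rho\smp E$ violates $\psi$, with the timing variables taking values in $\frac1m\N$.
\end{Lemma}
{\bf Proof.} Fix values of $t_1,\ldots,t_k$ that falsify $\phi$. Let $U$ be the finite set of values of the terms in $\phi$. Its elements have at most $k+1$ distinct fractional parts. Since time diverges, there is $\eta>0$ such that $\tau_i<u$ implies $\tau_i\le u-\eta$, for all $i$ and all $u\in U$. Let $E$ consist of the fractional parts of all $u$ and $u-\eta$, padded to $m$ elements.

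Sampling acts on time stamps by the non decreasing map
$$G(t)=|(E+\N)\cap[0,t)|/m,$$
which satisfies $G(0)=0$ and $G(t+1)=G(t)+1$. If $\tau_i<u$, then $[\tau_i,u)$ contains the point $u-\eta$ of $E+\N$, so $G(\tau_i)<G(u)$. If $u<\tau_i$, then $[u,\tau_i)$ contains the point $u$ of $E+\N$, so $G(u)<G(\tau_i)$. Equalities are preserved too. With the values $G(t_j)$, every constraint therefore keeps its truth value at every position. \bbox

As a first consequence, consider a timed automaton whose guards are conjunctions of non strict constraints. It satisfies $\psi$ if and only if it does so when time stamps and timing variables range over $\frac1m\N$. Indeed, $G$ preserves all constraints $\tau_j-\tau_i\le c$ and $\tau_j-\tau_i\ge c$. For such systems, every TLTL formula can thus be checked with a digital clock that is $2k+2$ times faster.

\subsection{Complexity of Inverse Digitization}

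\begin{Theorem}\label{tltl}
Closure under inverse digitization is EXPSPACE-complete for TLTL.
\end{Theorem}
{\bf Proof.} Sampling preserves digital correctness. By Lemma~\ref{grid}, if $\psi$ has a counterexample, then it has one with time stamps in $\frac1m\N$.

For $d\in\{1,m\}$, encode a word with time stamps in $\frac1d\N$ as an untimed word, with a tick symbol for each step of length $1/d$. The encodings that violate $\psi$ are accepted by a B\"uchi automaton $\cN_d$ with exponentially many states. For each $t_j$, it guesses on the fly the grid point or open grid cell containing $t_j$. It counts the ticks since each of these moments, and since the start, up to $dC+1$, where $C$ is the largest constant. This determines the truth values of all constraints, on which it runs the usual automaton for the LTL formula $\neg\phi$. Acceptance requires that every $t_j$ is eventually guessed.

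The digitizations of a word on the grid $\frac1m\N$ are obtained by keeping only the ticks whose index lies in one residue class modulo $m$. So the counterexamples on this grid form the intersection of the language of $\cN_m$ with the complements of $m$ languages, each accepted by $\cN_1$ equipped with a counter modulo $m$. The complement of a B\"uchi automaton can be explored in space polynomial in its number of states~\cite{SVW87}. Emptiness of the intersection is therefore in EXPSPACE.

For hardness, take the TLTL formula $\chi$ of Lemma~\ref{hard} and add the conjunct $\neg\nxt(x>0\wedge x<1)$. If $\chi$ is unsatisfiable, there is no counterexample. Otherwise, a model of $\chi$ with first delay $1/2$ is a counterexample. \bbox

\section{Undecidability of the Remaining Problems}\label{undecide}

\subsection{Machines with a Doubling Tape}

Let $P$ be a deterministic Turing machine with a distinguished state and two one-way oracle tapes $X,Y\in\{0,1\}^\omega$. Call $P^{X,Y}$ \emph{recurring} if it visits that state infinitely often. The normal forms of the analytical hierarchy with set quantifiers~\cite[Chap.~16]{Rog67} give the following.

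\begin{Fact}\label{normal}
Whether there is an $X$ such that $P^{X,Y}$ is recurring for no $Y$ is $\Sigma^1_2$-complete. For machines that ignore $Y$, whether $P^{X,Y}$ is recurring for some $X$ is $\Sigma^1_1$-complete.
\end{Fact}
We may assume that $P$ ignores every second bit of $Y$.

From $P$ we construct a nondeterministic machine $M$ with a finite tape, whose ends it can detect. The tape initially has one cell. Besides ordinary steps, $M$ has a \emph{doubling step}, which replaces every cell by two copies and leaves the head on the first copy of its cell.

The machine works in stages. In stage $n$ there are $2^n$ cells, which we name by the strings of $\{0,1\}^n$ in lexicographic order. First $M$ erases the marks of the previous stage and, if $n>0$, guesses and stores the $n$-th bit of $X$. Then, for each $\sigma\in\{0,1\}^n$, it simulates $n$ steps of $P$ with $\sigma$ as the beginning of $Y$. It marks cell $\sigma$ if $P$ is then in the distinguished state. The stage ends with a doubling step. The work space needed is $O(n)$, which fits on the tape if the tape alphabet is large enough. Thus $M$ has one infinite computation for each $X$.

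\subsection{Encoding by Timed Words}

Configurations of $M$ are words over a finite alphabet. The \emph{label} of the $j$-th cell of a configuration is its symbol together with $j\bmod2$. A step from $\gamma$ to $\gamma'$ is described by a \emph{row}, which has one letter for each cell of $\gamma'$. This letter consists of the cell's own label and the label of its parent cell in $\gamma$. So each parent label is written once in an ordinary step and twice in a doubling step. A letter is \emph{marked} if its own symbol carries a mark.

Let $K$ be the set of words $R_0\,\$\,R_1\,\$\cdots$ in which $R_0$ is a fixed letter whose own label is that of the initial configuration, and every other $R_n$ is the row of some step. This condition does not relate different rows. It is first-order definable, and hence definable in LTL.

Let $V$ consist of the pair $(\$,\$)$ and of all pairs $(a,a')$ of row letters in which the parent label of $a'$ is the own label of $a$. For a timed word $\rho$, let $\rho(t)$ be the letter $a_i$ with $\tau_i\le t<\tau_{i+1}$. For $\eps\in[0,1)$, the sequence $\rho(\eps),\rho(\eps+1),\ldots$ is a \emph{column} of $\rho$. Consider two conditions.
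\begin{description}
\item[$(h)$] The sequence of letters is in $K$, all delays are in $(0,1)$, and $\tau_2=1$.
\item[$(v)$] In every column, each pair of consecutive letters is in $V$.
\end{description}

\begin{Lemma}\label{enc}
The rows of a word satisfying $(h)$ and $(v)$ describe the computation of $M$ for some $X$, and every $X$ arises in this way. Some column of such a word has infinitely many marked letters if and only if $P^{X,Y}$ is recurring for some $Y$.
\end{Lemma}
{\bf Proof.} By $(h)$, every letter occupies a half-open time interval of positive length. In particular, $R_0$ occupies $[0,\tau_1)$ and the first $\$$ occupies $[\tau_1,1)$. By $(v)$, $\rho(t)=\$$ if and only if $\rho(t+1)=\$$. So $R_n$ occupies $[n,n+\tau_1)$.

Also by $(v)$, the parent label at time $t+1$ is the own label at time $t$. Adjacent cells have different labels. So the maximal intervals of constant parent label in $R_{n+1}$ are exactly the translates of the intervals of the letters of $R_n$. Hence the step described by $R_{n+1}$ starts in the configuration reached in $R_n$, and the rows describe a computation. Conversely, given a computation, take $\tau_1=1/2$ and give the letters of each row equal durations.

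Modulo $1$, cell $\sigma$ occupies a fixed half-open interval $I_\sigma$ throughout its stage. Doubling splits it into $I_{\sigma0}$ and $I_{\sigma1}$, in this order. Each mark is erased after finitely many steps. So the column at $\eps$ has infinitely many marked letters exactly when $\eps\in I_\sigma$ for infinitely many cells $\sigma$ that are marked in their own stage. Such cells are prefixes of a sequence $Y$ with $P^{X,Y}$ recurring.

Conversely, let $P^{X,Y}$ be recurring. Set the ignored bits of $Y$ to $0$. Along the prefixes $\sigma$ of $Y$, the right end point of $I_\sigma$ then decreases strictly infinitely often. Hence the supremum of the left end points lies in all these intervals, and its column has infinitely many marked letters. \bbox

\subsection{The Reductions}

\begin{Theorem}\label{undec1}
Closure under inverse digitization is $\Pi^1_2$-complete for MITL and for deterministic timed Muller automata.
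\end{Theorem}
{\bf Proof.} In both cases, membership of $\rho$ in $L$ is arithmetical in $\rho$. The property states that for all $\rho$, either $\rho\in L$ or there is an $\eps$ with $[\rho]_\eps\notin L$. So it is in $\Pi^1_2$.

For hardness, let $\phi_h$ be an MITL formula for $(h)$. Its condition $\tau_2=1$ is expressed by $(\$\unt_{[0,1]}\neg\$)\wedge(\$\unt_{[1,\infty)}\neg\$)$. Call a position \emph{visible} if it satisfies $\nxt_{[1,\infty)}\true$. Let $\phi_v$ say that the letters at consecutive visible positions form a pair in $V$, and that only finitely many visible letters are marked. This is an LTL combination of letters and visibility. Put
$$\zeta=\bx\neg\nxt_{(0,1)}\true,\qquad\quad\phi=\neg\phi_h\wedge(\zeta\Rightarrow\phi_v).$$

If $\rho$ satisfies $\zeta$, then its digitizations satisfy $\zeta$ and have the same visible positions as $\rho$. So a word that satisfies $\zeta\wedge\neg\phi_v$ is not digitally correct. Every counterexample to $\phi$ therefore satisfies $\phi_h$.

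Now let $\rho$ satisfy $\phi_h$. Each $[\rho]_\eps$ is an integer word, so it satisfies $\neg\phi_h$ and $\zeta$. Its position $i$ is visible exactly when $[\tau_i,\tau_{i+1})$ meets $\eps+\N$. Since all delays of $\rho$ are less than $1$, the visible letters form the column of $\rho$ at $\eps$. Thus $\rho$ is a counterexample exactly when it satisfies $(v)$ and no column has infinitely many marked letters.

By Lemma~\ref{enc}, a counterexample exists if and only if there is an $X$ such that $P^{X,Y}$ is recurring for no $Y$. Fact~\ref{normal} gives hardness for MITL.

Finally, $\phi$ is an $\omega$-regular condition on the letters, on the comparisons of each delay with $0$ and $1$, and on whether $\tau_2=1$. So it is recognized by a deterministic timed Muller automaton with two clocks. \bbox

\begin{Theorem}\label{undec2}
Digitizability and closure under digitization are $\Pi^1_1$-complete for TLTL, even with one timing variable.
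\end{Theorem}
{\bf Proof.} On a given word, the truth value of the unquantified formula depends only on the position of each $t_j$ relative to the locally finite set of points $\tau_i-c$, with $c$ a constant of the formula. So membership is arithmetical in $\rho$, and closure under digitization is in $\Pi^1_1$. By Theorem~\ref{tltl}, so is digitizability.

For hardness, let $P$ ignore $Y$. The formula $\mathit{at}(a,u)=\dia(a\wedge x\le u\wedge\nxt(x>u))$ expresses $\rho(u)=a$. Let $\psi$ be the universal closure of the conjunction of an LTL formula for $K$ with
$$\bx(x=t\Rightarrow\nxt(x>t\wedge x<t+1)),\qquad\nxt\nxt(x=1),$$
$$\bigvee_{(a,a')\in V}\bigl(\mathit{at}(a,t)\wedge\mathit{at}(a',t+1)\bigr),\qquad\bx\dia\,\mathit{marked}.$$
Its models are the words that satisfy $(h)$ and $(v)$ and have infinitely many marked letters. By Lemma~\ref{enc} and the construction of $M$, a model exists if and only if $P$ is recurring for some $X$. No model is an integer word. So $\psi$ is digitizable if it is unsatisfiable, and otherwise it is not closed under digitization. Fact~\ref{normal} completes the proof. \bbox

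\section{Discussion}\label{discussion}

The question of Misra and Roy has two answers. The digitizable TLTL formulas cannot be recognized, or even enumerated. But a specification needs only closure under inverse digitization, and for TLTL this is decidable.

For MITL it is the digitizable formulas that form a decidable set. On the other hand, the syntactic conditions of~\cite{HMP92} for closure under inverse digitization cannot be completed. No recursively enumerable set of MITL formulas defines exactly the MITL properties with this closure. Since equivalence of MITL formulas is decidable, such a set would make the problem of Theorem~\ref{undec1} recursively enumerable.

Theorem~\ref{main} applies to every logic that is closed under negation and translates effectively into timed B\"uchi automata. An example is MITL with past and Pnueli modalities~\cite{HKMMP25}.

Two questions remain. Our procedure tests digitizability for any given clock rate, after scaling the constants, but we do not know whether the existence of a suitable rate is decidable. It would also be useful to have a simple grammar that generates the digitizable MITL properties up to equivalence.

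\end{document}
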